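\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{A Local Fr\'echet-Hoeffding Bound for\\ Conjunctions of Conditional Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the Fr\'echet-Hoeffding lower bound of Gilio and Sanfilippo for the prevision of the conjunction of $n$ conditional events. The new bound allows arbitrary logical relations and conditioning events of probability zero, and it is never below the old one. It is computed from the probabilities and from a conflict pattern, which lists the conditional events that may be true while another one is false. For every pattern, and for probabilities in $(0,1)$, the bound is positive exactly when the conjunction has positive prevision in all families which obey the pattern. It also agrees to second order with the best bound for these families, as the uncertainties tend to $0$ in fixed proportions. When no $k+1$ conditioning events are compatible, we obtain a closed formula. For a common probability $1-u$, with $u<1/k$, it reads
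$(1-ku)^{n-k+1}/(1-(k-1)u)^{n-k}$.
Thus the classical condition $u<1/n$ is replaced by $u<1/k$, which cannot be weakened. The formula is attained for $k\in\{1,n-1,n\}$, also with unequal probabilities, and for $k=2$ with equal probabilities and every $n$. In the other cases we determine the order of vanishing of the best bound, but not its exact value.
\end{abstract}

\section{Introduction}

The problem of bounding the probability of a conjunction by the probabilities of its terms goes back to Boole and Fr\'echet (see, e.g., \cite{Hai96}). For conditional events one must first decide what a conjunction is. If it is required to be again a three-valued conditional event, as is the quasi conjunction of Adams \cite{Ada75}, the classical bounds are in general lost \cite{San18}. In the theories of van Fraassen, McGee and Kaufmann \cite{vFr76,McG89,Kau09}, a compound of conditionals may take intermediate values. Gilio and Sanfilippo developed this idea in the setting of coherence, where conditioning events may have probability zero \cite{GS13,GS14}. In \cite{GS19} they defined the conjunction of $n$ conditional events $E_i|H_i$, $i\in N=\{1,\dots,n\}$, as a conditional random quantity. They proved that its prevision $x_N$ and the probabilities $x_i=P(E_i|H_i)$ satisfy the Fr\'echet-Hoeffding bounds
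\begin{equation}\label{eq:FH}
\max\{x_1+\dots+x_n-(n-1),\,0\}\;\le\; x_N\;\le\;\min\{x_1,\dots,x_n\}
\end{equation}
(\cite[Theorem 13]{GS19}). Later, under logical independence, they described all coherent assessments on the conjunctions \cite{GS20} and showed that both bounds are sharp \cite{GS21}. Under logical dependence, better lower bounds are known in special cases, such as two conditional events with incompatible conditioning events \cite{GS13} or with a common consequent \cite[Theorem 17]{GS21}. We know of no refinement of \eqref{eq:FH} for general $n$ and general logical relations.

The lower bound in \eqref{eq:FH} is zero as soon as the uncertainties $1-x_i$ add up to $1$, so it says little about large families. Here we replace it by a bound, valid under arbitrary logical relations, in which only uncertainties that can interact are added. For instance, suppose that no $k+1$ conditioning events are compatible, that $x_1\le\dots\le x_n$, and that $\Lambda=x_1+\dots+x_k-(k-1)$ is positive. We prove that
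\begin{equation}\label{eq:intro}
x_N\;\ge\;\Lambda\prod_{i=k+1}^n\frac{\Lambda}{\Lambda+x_k(1-x_i)/x_i}\,.
\end{equation}
For $k=n$ this is the lower bound in \eqref{eq:FH}. Unlike that bound, it stays positive however many conditional events are added, provided that $k$ and $\Lambda$ do not change.

The general result is modelled on the Lov\'asz Local Lemma \cite{EL75}, especially on the form given in \cite{BFPS11}, and our exact criterion for positivity plays the role of Shearer's theorem \cite{She85}. Criteria which go beyond Shearer's in structured settings were found in \cite{Har16,HLLWX17}, and a spectral condition appears in \cite{AIS19}. However, \eqref{eq:intro} does not follow from the dependency structure alone (Remark~\ref{rem:LLL}). Our proof combines an induction over subfamilies with a weighted version of Adams' argument that the uncertainties of a p-inconsistent family add up to at least $1$ \cite{Ada75}.

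The plan is as follows. Section~\ref{sec:prel} recalls conjunctions and coherence. In Section~\ref{sec:bound} we introduce conflict patterns, give the general bound, and compare it with \eqref{eq:FH}. In Section~\ref{sec:sharp} we show that, over the families which obey a given pattern and for probabilities in $(0,1)$, the bound detects positivity exactly and is sharp to second order. There we also relate it to p-consistency. In Section~\ref{sec:ante} we consider relations among the conditioning events, obtain \eqref{eq:intro}, and give cases in which it is attained. Section~\ref{sec:concl} summarizes the results and says what remains open. The longer proofs are collected in Appendix~\ref{sec:app}.

\section{Some Preliminaries}\label{sec:prel}

In this section we fix the notation and give two lemmas on coherent assessments. For a vector $t$ and a set of indices $V$ we write $t(V)=\sum_{j\in V}t_j$. We abbreviate $S\setminus\{j\}$ to $S\setminus j$.

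\subsection{Conditional events and their conjunctions}

Let $\F=\{E_i|H_i: i\in N\}$, with $H_i\neq\emptyset$. The conditional event $E_i|H_i$ is true on $E_iH_i$, false on $\no E_iH_i$, and void on $\no H_i$. The possible combinations of these values are the constituents $C_h$ of $\F$. A constituent is described by the pair $(V_h,R_h)$, where
\[
V_h=\{i: C_h\subseteq E_iH_i\},\qquad R_h=\{i: C_h\subseteq \no E_iH_i\}.
\]
We say that $C_h$ \emph{verifies} the indices in $V_h$ and \emph{refutes} those in $R_h$. Conversely, any list of pairs of disjoint subsets of $N$, in which every index occurs, is the list of constituents of some family: take the pairs as the possible worlds.

For $\emptyset\ne S\subseteq N$ put $H_S=\bigvee_{i\in S}H_i$. The conjunction $\C_S=\bigwedge_{i\in S}(E_i|H_i)$ is defined in \cite{GS19} by recursion on $S$. It is a random quantity conditional on $H_S$, its prevision is denoted by $x_S$, and its value on $C_h$ is
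\begin{equation}\label{eq:conj}
c_S(h)=\begin{cases}0,&\text{if }R_h\cap S\neq\emptyset,\\ x_{S\setminus V_h},&\text{if }R_h\cap S=\emptyset,\end{cases}
\qquad\text{where } x_\emptyset=1 .
\end{equation}
In particular $c_S(h)=x_S$ when $H_S$ is false. Thus $\C_N$ presupposes a \emph{complete assessment} $(x_S:\emptyset\neq S\subseteq N)$. We call $x=(x_1,\dots,x_n)$, with $x_i=x_{\{i\}}=P(E_i|H_i)$, its vector of \emph{marginals}. We put
\[
u_i=1-x_i,\qquad U=u(N),\qquad r_i=u_i/x_i\quad(\text{when }x_i>0).
\]

\subsection{Coherent assessments}

An assessment is coherent if no finite combination of bets has a gain which is positive on the whole disjunction of the conditioning events involved. Equivalently, for each subfamily, the assessed vector is a convex combination of the values which the subfamily takes on that disjunction (\cite{BGS08}; see \cite[Theorem 1]{GS19}). It follows that a complete assessment is coherent if and only if, for every nonempty $S\subseteq N$, there is a probability $(\lambda_h)$ on the constituents contained in $H_S$ such that
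\[
(\Sigma_S)\qquad\qquad \sum_h\lambda_h\,c_T(h)=x_T\qquad\text{for all }\emptyset\neq T\subseteq S .
\]
Indeed, $(\Sigma_S)$ is the condition for the subfamily $\{\C_T:\emptyset\ne T\subseteq S\}$, and it implies the condition for every subfamily whose index sets have union $S$. Every coherent assessment on $\F$ extends to a coherent complete assessment: apply the extension theorem (see \cite[Theorem 6]{GS21}) to the $\C_S$ in order of increasing cardinality. The family $\F$ is \emph{p-consistent} if the assessment $(1,\dots,1)$ on it is coherent.

The first lemma is a form of the decomposition into conditional constituents of \cite{GS20}.

\begin{lemma}\label{lem:rep}
Given a coherent complete assessment, there is a random subset $\xi$ of $N$ such that $x_S=\Pr(\xi\cap S=\emptyset)$ for all $S\subseteq N$. Consequently $0\le x_N\le x_S$ and
\begin{equation}\label{eq:super}
x_{S\setminus V}-x_S\;\ge\;\sum_{j\in V}\bigl(x_{S\setminus j}-x_S\bigr)\qquad\text{for all } V\subseteq S\subseteq N.
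\end{equation}
\end{lemma}
\begin{proof}
By induction on $|S|$ we construct a random set $\xi_S\subseteq S$ with $\Pr(\xi_S\cap T=\emptyset)=x_T$ for all $T\subseteq S$. The case $S=\emptyset$ is trivial. Let $(\lambda_h)$ solve $(\Sigma_S)$. For $C_h\subseteq H_S$, the set $Z_h=S\setminus(V_h\cup R_h)$ is a proper subset of $S$. Choose $h$ with probability $\lambda_h$, and then let $\xi_S=(R_h\cap S)\cup\xi_{Z_h}$. By \eqref{eq:conj}, $\Pr(\xi_S\cap T=\emptyset)=\sum_h\lambda_hc_T(h)=x_T$. Take $\xi=\xi_N$. The left side of \eqref{eq:super} is $\Pr(\emptyset\neq\xi\cap S\subseteq V)$, and the right side is $\sum_{j\in V}\Pr(\xi\cap S=\{j\})$.
\end{proof}

The second lemma is a case of the usual construction of coherent assessments by layers \cite{CS02}.

\begin{lemma}\label{lem:build}
Let $p,q$ be nonnegative weights on the constituents, with $q(H_i)>0$ for all $i$. For $S\ne\emptyset$ let $w=p$ if $p(H_S)>0$, and $w=q$ otherwise, and define
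\begin{equation}\label{eq:rec}
x_S=\frac1{w(H_S)}\sum_{h:\;C_h\subseteq H_S,\;R_h\cap S=\emptyset}w_h\,x_{S\setminus V_h}.
\end{equation}
This recursion gives a coherent complete assessment, and $(\Sigma_S)$ is solved by $\lambda_h=w_h/w(H_S)$.
\end{lemma}
\begin{proof}
In \eqref{eq:rec} each $S\setminus V_h$ is a proper subset of $S$, so the recursion is well defined. Fix $S$, the corresponding $w$, and $\emptyset\ne T\subseteq S$. The difference $c_T(h)-x_T$ vanishes outside $H_T$. Either $w(H_T)=0$, or $x_T$ was defined by the same $w$. In both cases $\sum_{C_h\subseteq H_S}w_h(c_T(h)-x_T)=0$.
\end{proof}

When $p(H_i)>0$ for all $i$ we take $q=p$, and we speak of the assessment \emph{generated} by $p$.

\section{A Lower Bound under Arbitrary Logical Relations}\label{sec:bound}

In this section we give the general bound. It uses only the following information on the family.

\begin{definition}
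A \emph{conflict pattern} is a sequence $\V=(\V_1,\dots,\V_n)$, where $\V_i$ is a nonempty collection of subsets of $N\setminus i$ which is closed under taking subsets. The family $\F$ \emph{obeys} $\V$ if $V_h\in\V_i$ whenever $i\in R_h$.
\end{definition}

Every family obeys a smallest pattern, its \emph{own pattern}. In it, $\V_i$ consists of $\emptyset$ and of the sets $V$ such that $\no E_iH_i\wedge\bigwedge_{j\in V}E_jH_j\neq\emptyset$.

\begin{definition}
Let $\V$ be a pattern and $x\in(0,1]^n$. For $S\subseteq N$ consider the linear system in the unknowns $t_i\ge0$, $i\in S$,
\[
(\Gamma_S)\qquad\qquad t_i\;\ge\; r_i\bigl(1+t(V)\bigr)\qquad\text{for all } i\in S,\; V\in\V_i,\; V\subseteq S .
\]
We say that $x$ is \emph{admissible} for $\V$ if $(\Gamma_N)$ is solvable.
\end{definition}

\begin{remark}\label{rem:least}
Let $x$ be admissible. By restriction, every $(\Gamma_S)$ is solvable. The coordinatewise infimum $t^S$ of its solutions is again a solution. It satisfies
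\begin{equation}\label{eq:fix}
t_i=r_is_i,\qquad\text{where } s_i=1+\max\{t(V):V\in\V_i,\ V\subseteq S\},\qquad i\in S,
\end{equation}
since otherwise one coordinate could be lowered. Moreover, $t^S$ is the only nonnegative solution of \eqref{eq:fix}. Indeed, let $(t,s)$ be a nonnegative solution, let $s^S$ correspond to $t^S$, and put $c=\max_is_i/s^S_i$. Then $t^S\le t\le c\,t^S$, so that $c\ge1$ and $s_i\le1+c(s_i^S-1)$. At an index which attains $c$ this gives $c\le1$. Hence $t=t^S$.
\end{remark}

For an admissible $x$ we define
\begin{equation}\label{eq:L}
L(\emptyset)=1,\qquad L(S)=\min_{j\in S}\frac{L(S\setminus j)}{1+t^S_j}\,.
\end{equation}
If $x$ is not admissible we set $L(N)=0$.

\begin{theorem}\label{thm:main}
Let $\F$ obey $\V$, and let a coherent complete assessment have marginals $x\in(0,1]^n$ which are admissible for $\V$. Then every nonempty $S\subseteq N$ contains an index $j$ such that
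\begin{equation}\label{eq:step}
x_S\;\ge\;\frac{x_{S\setminus j}}{1+t_j^S}\,.
\end{equation}
Consequently, for every solution $t$ of $(\Gamma_N)$,
\begin{equation}\label{eq:main}
x_N\;\ge\;L(N)\;\ge\;\prod_{i=1}^n\frac1{1+t_i}\;>\;0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The product in \eqref{eq:main} requires the solution of a single linear system. The quantity $L(N)$ is finer. The next result shows that it always refines \eqref{eq:FH}, whose lower bound is $\max\{1-U,0\}$.

\begin{proposition}\label{prop:comp}
Let $U<1$. Then $x$ is admissible for every pattern, and $L(N)\ge1-U$. Equality holds if $N\setminus i\in\V_i$ for all $i$. If this condition fails and $x\in(0,1)^n$, the inequality is strict.
\end{proposition}
\begin{proof}
For $i\in S$ put $\tau^S_i=u_i/(1-u(S))$. Then $\tau_i^S=r_i(1+\tau^S(S\setminus i))$. So $\tau^S$ solves $(\Gamma_S)$, and $t^S\le\tau^S$. Since $(1-u(S\setminus j))/(1+\tau_j^S)=1-u(S)$, induction gives $L(S)\ge1-u(S)$. If $N\setminus i\in\V_i$ for all $i$, then $t^S=\tau^S$ for all $S$ by Remark~\ref{rem:least}, and equality follows.

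Now let all $u_j$ be positive and let $N\setminus i\notin\V_i$ for some $i$. Then \eqref{eq:fix} gives $t_i^N<\tau_i^N$. For $j\ne i$ it follows that $t_j^N\le r_j(1+t^N(N\setminus j))<\tau_j^N$. So every term of the minimum which defines $L(N)$ exceeds $1-U$.
\end{proof}

Thus, for $x\in(0,1)^n$, a positive lower bound in \eqref{eq:FH} is strictly improved unless the family has all the $n$ constituents in which one conditional event is false and the others are true.

\section{Sharpness and p-consistency}\label{sec:sharp}

In this section we show that Theorem~\ref{thm:main} is optimal in two respects, for every pattern. We denote by $\mu'(\V,x)$ the infimum of $x_N$ over all families which obey $\V$ and all their coherent complete assessments with marginals $x$. By Theorem~\ref{thm:main}, $\mu'(\V,x)\ge L(N)$.

\begin{theorem}\label{thm:pos}
Let $\V$ be a pattern and $x\in(0,1)^n$. The following conditions are equivalent:
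\begin{itemize}
\item[(i)] $x$ is admissible for $\V$, that is, $L(N)>0$;
\item[(ii)] $\mu'(\V,x)>0$;
\item[(iii)] every family which obeys $\V$, and on which $x$ is coherent, is p-consistent.
\end{itemize}
If they fail, then $x_N=0$ for some family which obeys $\V$ and some coherent complete assessment with marginals $x$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

When only conflicts between pairs are known, the criterion is spectral.

\begin{corollary}\label{cor:spec}
Let $A=(a_{ij})$ be a $0$-$1$ matrix with zero diagonal, let $x\in(0,1)^n$, and put $Q=(r_ia_{ij})$. Consider the families such that $\no E_iH_iE_jH_j=\emptyset$ whenever $a_{ij}=0$. Then $x_N>0$ for all these families, and all coherent complete assessments with marginals $x$, if and only if $Q$ has spectral radius less than $1$. In this case \eqref{eq:main} holds with $t=(I-Q)^{-1}r$.
\end{corollary}
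\begin{proof}
These are the families which obey the pattern where $\V_i$ consists of all subsets of $\{j:a_{ij}=1\}$. The system $(\Gamma_N)$ reduces to $t\ge r+Qt$, $t\ge0$. A solution has positive coordinates and satisfies $Qt<t$ in each coordinate, so the spectral radius is less than $1$. Conversely, in that case $t=\sum_{m\ge0}Q^mr$ is a solution. Now apply Theorems~\ref{thm:main} and~\ref{thm:pos}.
\end{proof}

The second result concerns small uncertainties. Given a vector $v$ with positive coordinates, let $\kappa$ be the maximum of $\sum_iv_i\,v(W_i)$. The maximum is taken over all linear orders of $N$ and all choices of sets $W_i\in\V_i$ whose elements come after $i$ in the order.

\begin{theorem}\label{thm:second}
Fix $\V$ and $v\in(0,\infty)^n$, and let $x_i=1-\eps v_i$. As $\eps\downarrow0$,
\[
L(N)=\prod_{i=1}^nx_i-\kappa\eps^2+O(\eps^3),\qquad \mu'(\V,x)=L(N)+o(\eps^2).
\]
\end{theorem}
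\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

By comparison, the lower bound in \eqref{eq:FH} has the same expansion with $\sum_{i<j}v_iv_j$ in place of $\kappa$.

\section{Logical Relations among the Conditioning Events}\label{sec:ante}

In this section we derive closed formulas which use only the incompatibilities among $H_1,\dots,H_n$. We say that the consequents are \emph{free} if every atom of the algebra generated by the $H_i$ is compatible with all the $2^n$ truth assignments to $E_1,\dots,E_n$.

\subsection{The local uncertainty}

We define the \emph{local uncertainty} as
\[
\delta=\max\Bigl\{u(A):A\subseteq N,\ \bigwedge_{i\in A}H_i\neq\emptyset\Bigr\}\;\le\;U .
\]

\begin{theorem}\label{thm:delta}
(i) For every family and every coherent complete assessment with $\delta<1$,
\begin{equation}\label{eq:delta}
x_N\;\ge\;(1-\delta)\exp\Bigl(-\frac{U-\delta}{1-\delta}\Bigr).
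\end{equation}
(ii) If the consequents are free, then every $x\in[0,1]^n$ with $\delta\ge1$ has a coherent complete extension with $x_N=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The right side of \eqref{eq:delta} equals $1-U$ when $\delta=U$, and it is larger when $\delta<U$. For free consequents, and whatever the relations among the conditioning events, the theorem gives a local test. The marginals force $x_N>0$ if and only if the lower bound in \eqref{eq:FH} is positive on each subfamily whose conditioning events are compatible.

\subsection{The case of at most $k$ compatible conditioning events}

Let $1\le k\le n$, and number the conditional events so that $x_1\le\dots\le x_n$. We put $\Lambda=x_1+\dots+x_k-(k-1)$ and, when $\Lambda>0$,
\begin{equation}\label{eq:beta}
\beta=\Lambda\prod_{i=k+1}^n\frac{\Lambda}{\Lambda+r_ix_k}\,.
\end{equation}
Let $\V^k$ be the pattern in which $\V_i$ consists of the subsets of $N\setminus i$ with at most $k-1$ elements. If no $k+1$ conditioning events are compatible, then $\F$ obeys $\V^k$.

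\begin{theorem}\label{thm:k}
If $\Lambda>0$, then $x$ is admissible for $\V^k$ and $L(N)=\beta$. In particular, if $\Lambda>0$ and no $k+1$ conditioning events are compatible, then $x_N\ge\beta$ for every coherent complete assessment with marginals $x$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

To discuss sharpness, let $\F_{n,k}$ be the family whose only logical relation is that any $k+1$ conditioning events are incompatible. Its constituents are all the disjoint pairs $(V,R)$ with $|V\cup R|\le k$. Let $\mu'_{n,k}$ be the infimum of $x_N$ over its coherent complete assessments with marginals $x$.

\begin{theorem}\label{thm:ksharp}
Let $0<x_1\le\dots\le x_n<1$. If $\Lambda\le0$, then $\mu'_{n,k}=0$. If $\Lambda>0$, the following assertions hold.
\begin{itemize}
\item[(i)] $\mu'_{n,k}=\beta$, and this value is attained, when $k\in\{1,n-1,n\}$, and also when $k=2$ and $x_1=\dots=x_{n-1}$.
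\item[(ii)] For every $k\ge2$, $\;\beta\le\mu'_{n,k}\le\beta\prod_{i=k+1}^{n-1}r_i^{-(n-i)}$. Hence, for fixed $n$ and with $x_n$ bounded away from $1$, $\mu'_{n,k}$ has exact order $\Lambda^{n-k+1}$ as $\Lambda\downarrow0$.
\item[(iii)] If $x_i=1-\eps v_i$, with $n$, $k$ and $v$ fixed, then $\mu'_{n,k}=\beta+o(\eps^2)$ as $\eps\downarrow0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The case $k=n$ of (i) is the sharpness theorem of \cite{GS21}. The case $k=n-1$ shows the exact effect of the single relation $H_1\cdots H_n=\emptyset$: for $\Lambda>0$ the best lower bound becomes $\Lambda^2/(\Lambda+r_nx_{n-1})$. For $k=2$ and a common probability $z>1/2$, the best lower bound is $(2z-1)^{n-1}/z^{n-2}$, for every $n\ge2$.

\begin{example}
Let $n=3$, $H_1H_2H_3=\emptyset$, and $x_1=x_2=x_3=2/3$. The lower bound in \eqref{eq:FH} is $0$, whereas $\beta=1/6$. In $\F_{3,2}$, give the weights $6,3,2,1$ to the constituents
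\[
\no H_1\no H_2E_3H_3,\qquad E_1H_1\no H_2\no E_3H_3,\qquad \no E_1H_1E_2H_2\no H_3,\qquad E_1H_1\no E_2H_2\no H_3 .
\]
The generated assessment has the required marginals, and \eqref{eq:rec} gives $x_{\{1,2\}}=\frac36x_2=\frac13$ and $x_N=\frac6{12}x_{\{1,2\}}=\frac16$.
\end{example}

\begin{remark}\label{rem:LLL}
For an assessment generated by weights $p$, formula \eqref{eq:rec} describes a sequence of independent trials in which each conditional event is decided by the first trial where it is not void \cite{vFr76,Kau09}. Equivalently, each constituent carries an independent exponential clock, and the $i$-th conditional event is decided by the first clock to ring in $H_i$. So the Local Lemma applies, with $i$ and $j$ adjacent when $H_iH_j\ne\emptyset$. But for $\F_{n,2}$ this graph is complete, and Shearer's bound is just $\max\{1-U,0\}$.

Nor is it enough that each clock affects at most two events. Take independent events $A_1,\dots,A_{n-1}$ of probability $z<1$, with $n$ so large that $z\le1-z^{n-1}$. With one more independent coin we can define an event $A_n$ of probability $z$ which is incompatible with $A_1\cdots A_{n-1}$. Each variable affects at most two events, yet $A_1\cdots A_n=\emptyset$. By Theorem~\ref{thm:k}, this cannot happen for conditional events when $k=2$ and $z>1/2$.
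\end{remark}

\begin{remark}
By De Morgan's Laws \cite[Theorem 5]{GS19}, the disjunction of the $E_i|H_i$ is $1-\bigwedge_{i\in N}(\no E_i|H_i)$. So each lower bound above gives an upper bound for disjunctions, which refines \cite[Theorem 14]{GS19}. For example, if no three conditioning events are compatible and all the probabilities equal $z<1/2$, the prevision of the disjunction is at most $1-(1-2z)^{n-1}/(1-z)^{n-2}$, and this value is attained in $\F_{n,2}$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We replaced the Fr\'echet-Hoeffding lower bound for a conjunction of conditional events by a bound which depends on the conflict pattern and is never smaller. Over the families which obey a given pattern, and for marginals in $(0,1)$, it decides exactly whether the conjunction must have positive prevision, and it is sharp to second order for small uncertainties. When at most $k$ conditioning events are compatible, it has the closed form \eqref{eq:beta}, which is attained in the cases of Theorem~\ref{thm:ksharp}(i).

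We do not claim that $L(N)$ is the best bound for every individual family. The exact value of $\mu'_{n,k}$ remains open for $3\le k\le n-2$, and for $k=2$, $n\ge4$ with general marginals. We have not treated the upper bound in \eqref{eq:FH}.

\appendix
\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a nonempty $S$ and a solution $(\lambda_h)$ of $(\Sigma_S)$. Write $t=t^S$, and let $s$ be as in \eqref{eq:fix}. Split the indices of the constituents contained in $H_S$ into
\[
\mathcal G=\{h:R_h\cap S=\emptyset\},\qquad \mathcal B=\{h:R_h\cap S\neq\emptyset\},
\]
and put
\[
b=\sum_{h\in\mathcal B}\lambda_h,\qquad g_j=\sum_{h\in\mathcal G:\;j\in V_h}\lambda_h\quad(j\in S).
\]

\emph{Step 1.} The equation of $(\Sigma_S)$ for $T=\{j\}$ reads
\[
u_j\sum_{h:\;j\in V_h}\lambda_h=x_j\sum_{h:\;j\in R_h}\lambda_h .
\]
Multiply it by $s_j/x_j$ and sum over $j\in S$. Since $t_j=r_js_j$, we get
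\[
\sum_h\lambda_h\,t(V_h\cap S)=\sum_{h\in\mathcal B}\lambda_h\,s(R_h\cap S).
\]
If $h\in\mathcal B$, choose $j\in R_h\cap S$. Then $V_h\cap S\in\V_j$, so $s(R_h\cap S)\ge s_j\ge1+t(V_h\cap S)$. Therefore
\begin{equation}\label{eq:b}
b\;\le\;\sum_{h\in\mathcal G}\lambda_h\,t(V_h\cap S)=\sum_{j\in S}g_jt_j .
\end{equation}
Every $h\in\mathcal G$ has $V_h\cap S\neq\emptyset$. If all the $g_j$ were zero, then both $\sum_{h\in\mathcal G}\lambda_h$ and $b$ would be zero, which is impossible. So some $g_j$ is positive.

\emph{Step 2.} The equation of $(\Sigma_S)$ for $T=S$, together with \eqref{eq:super}, gives
\[
b\,x_S=\sum_{h\in\mathcal G}\lambda_h\bigl(x_{S\setminus V_h}-x_S\bigr)\;\ge\;\sum_{j\in S}g_j\bigl(x_{S\setminus j}-x_S\bigr).
\]
As $x_S\ge0$, we may insert \eqref{eq:b} and obtain
\[
\sum_{j\in S}g_j\bigl(x_{S\setminus j}-(1+t_j)x_S\bigr)\le0 .
\]
The $g_j$ are nonnegative and not all zero, so \eqref{eq:step} holds for some $j$.

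\emph{Step 3.} Induction on $|S|$ now gives $x_S\ge L(S)$. Any solution $t$ of $(\Gamma_N)$ restricts to a solution of $(\Gamma_S)$, so $t_j^S\le t_j$. This gives the second inequality in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i)$\Rightarrow$(ii) follows from Theorem~\ref{thm:main}.

(ii)$\Rightarrow$(iii). Extend $x$ to a coherent complete assessment. For every nonempty $S$ we have $x_S\ge x_N>0$. By $(\Sigma_S)$, some constituent contained in $H_S$ refutes no index of $S$. On this constituent, every combination of bets at price $1$ on the $E_i|H_i$, $i\in S$, has gain $0$. Hence $(1,\dots,1)$ is coherent.

(iii)$\Rightarrow$(i). Suppose that the system $t\ge0$, $t_i/r_i-t(V)\ge1$ ($i\in N$, $V\in\V_i$) has no solution. By Farkas' lemma there are numbers $y_{i,V}\ge0$, not all zero, such that for every $j$
\[
\frac{y_j}{r_j}\le z_j,\qquad\text{where}\quad y_j=\sum_{V\in\V_j}y_{j,V},\quad z_j=\sum_{(i,V):\;j\in V}y_{i,V}.
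\]
Let $S=\{j:y_j>0\}$, which is nonempty. Put $\gamma_j=y_j/(r_jz_j)\in(0,1]$ for $j\in S$, and $\gamma_j=0$ otherwise. We thin each set $V$ by keeping its elements $j$ independently with probabilities $\gamma_j$. That is, we define
\[
p(i,W)=\sum_{V\in\V_i:\;V\supseteq W}y_{i,V}\prod_{j\in W}\gamma_j\prod_{j\in V\setminus W}(1-\gamma_j).
\]
If $p(i,W)>0$, then $i\in S$, $W\subseteq S$ and $W\in\V_i$.

Take as constituents the pairs $(W,\{i\})$ with $p(i,W)>0$, with these weights. For each $j\notin S$ add the pairs $(\{j\},\emptyset)$ and $(\emptyset,\{j\})$, with weights $x_j$ and $u_j$. The resulting family obeys $\V$. An index $j\in S$ is refuted with total weight $y_j$ and verified with total weight $\gamma_jz_j=y_j/r_j$. So the generated assessment, which is coherent by Lemma~\ref{lem:build}, has marginals $x$.

Every constituent contained in $H_S$ refutes an index of $S$. Hence the gain $\sum_{i\in S}H_i(1-E_i)$ is positive on the whole of $H_S$, and the family is not p-consistent. Moreover $x_S=0$ by \eqref{eq:rec}, so $x_N=0$. This also proves the last assertion.
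\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
For small $\eps$ we have $U<1$, and the proof of Proposition~\ref{prop:comp} gives $t^S=O(\eps)$. Using \eqref{eq:fix} once gives $t_j^S=\eps v_j+O(\eps^2)$. Using it again, with $1/(1+r_j)=x_j$, gives
\[
\frac1{1+t_j^S}=x_j\Bigl(1-\eps^2v_j\max\{v(V):V\in\V_j,\ V\subseteq S\}+O(\eps^3)\Bigr).
\]
By \eqref{eq:L}, $L(N)$ is the minimum, over the orders of $N$, of a product of $n$ such factors, where $S$ consists of $j$ and the indices after $j$. The expansion of $L(N)$ follows.

It remains to bound $\mu'(\V,x)$ from above. Renumber the indices so that $\kappa$ is attained by the natural order and by the sets $W_i\subseteq\{i+1,\dots,n\}$. Fix $\eta\in(0,1)$ and put $a_i=\eta^i$. For each $i$ take two constituents:
\[
(W_i,\{i\})\ \text{ with weight }u_ia_i,\qquad
(\{i\},\emptyset)\ \text{ with weight }x_ia_i-\sum_{l:\;i\in W_l}u_la_l .
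\]
The weights are positive for small $\eps$. The family obeys $\V$, we have $p(H_i)=a_i$, and the generated assessment has marginals $x$.

Let $\xi$ be as in Lemma~\ref{lem:rep}, and for $i<j$ put $\pi_{ij}=\Pr(i,j\in\xi)=1-x_i-x_j+x_{\{i,j\}}$. On $H_i\vee H_j$ we have $c_{\{i,j\}}=c_{\{i\}}c_{\{j\}}$, by \eqref{eq:conj}. So, by Lemma~\ref{lem:build}, $\pi_{ij}$ is the $p$-average of $(1-c_{\{i\}})(1-c_{\{j\}})$ on $H_i\vee H_j$. Only constituents which verify neither $i$ nor $j$ contribute. These are $(W_j,\{j\})$ and, if $j\notin W_i$, also $(W_i,\{i\})$. Hence
\[
\pi_{ij}=u_iu_j\,\frac{a_j+a_i\mathbf 1[j\notin W_i]}{p(H_i\vee H_j)},\qquad p(H_i\vee H_j)=a_i+a_j+O(\eps).
\]
Since $a_j/(a_i+a_j)\le\eta$, we get $\pi_{ij}\le u_iu_j\bigl(1-(1-\eta)\mathbf 1[j\in W_i]\bigr)+O(\eps^3)$. By Bonferroni's inequality,
\[
x_N=\Pr(\xi=\emptyset)\le1-U+\sum_{i<j}\pi_{ij}\le\prod_{i=1}^nx_i-(1-\eta)\kappa\eps^2+O(\eps^3).
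\]
Thus $\limsup_{\eps\downarrow0}\eps^{-2}(\mu'(\V,x)-L(N))\le\eta\kappa$. As $\eta$ is arbitrary and $\mu'(\V,x)\ge L(N)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
(i) As $\delta<1$, all the $x_i$ are positive. We use the own pattern of the family. Put $\delta_S=\min\{\delta,u(S)\}$. If $i\in S$, $V\in\V_i$ and $V\subseteq S$, then the conditioning events indexed by $V\cup\{i\}$ are compatible, so $u(V)\le\delta_S-u_i$. It follows that
\[
r_i\Bigl(1+\frac{u(V)}{1-\delta_S}\Bigr)\le\frac{r_i(1-u_i)}{1-\delta_S}=\frac{u_i}{1-\delta_S}.
\]
Hence $x$ is admissible and $t_i^S\le u_i/(1-\delta_S)$.

Let $\varphi(z)=1-z$ for $0\le z\le\delta$, and $\varphi(z)=(1-\delta)\exp(-(z-\delta)/(1-\delta))$ for $z\ge\delta$. This function is convex, and $-\varphi'(z)=\varphi(z)/(1-\min\{\delta,z\})$. The tangent inequality at $z=u(S)$ gives, for $j\in S$,
\[
\varphi(u(S\setminus j))\ge\varphi(u(S))\Bigl(1+\frac{u_j}{1-\delta_S}\Bigr)\ge\varphi(u(S))\,(1+t_j^S).
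\]
By induction $L(S)\ge\varphi(u(S))$, and Theorem~\ref{thm:main} gives \eqref{eq:delta}.

(ii) Choose $A$ with $u(A)\ge1$, and an atom $D\subseteq\bigwedge_{i\in A}H_i$ of the algebra generated by the $H_i$. There is a distribution $\nu$ of the truth values of $E_1,\dots,E_n$ which has marginals $x$ and gives probability $0$ to $\bigwedge_{i\in A}E_i$. To obtain it, represent each $\no E_i$ by an arc of length $u_i$ on a circle of length $1$, and place the arcs with $i\in A$ end to end.

Let $p$ be the product of $\nu$ with the point mass at $D$. Let $q$ be the product of $\nu$ with the uniform distribution on the atoms. Since the consequents are free, both induce weights on the constituents. The assessment of Lemma~\ref{lem:build} has marginals $x$. Moreover $p(H_A)>0$, and every constituent of positive $p$-weight refutes an index of $A$. So $x_A=0$, and therefore $x_N=0$.
\end{proof}

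\begin{proof}[Proof of Theorem~\ref{thm:k}]
We use induction on $n\ge k$. For $n=k$ the assertion is the case of equality in Proposition~\ref{prop:comp}. Let $n>k$ and $K=\{1,\dots,k\}$, so that $\Lambda=1-u(K)\le x_k$. Define
\begin{equation}\label{eq:t}
t_i=\frac{u_i}{\Lambda}\quad(i\le k),\qquad t_i=\frac{r_ix_k}{\Lambda}\quad(i\ge k).
\end{equation}
The two expressions agree at $i=k$, and $t_1\ge\dots\ge t_n$. For $i\le k$ the maximum in \eqref{eq:fix} is attained at $K\setminus i$, so $s_i=x_i/\Lambda$. For $i>k$ it is attained at $K\setminus k$, so $s_i=x_k/\Lambda$. Thus $t$ satisfies \eqref{eq:fix}. Hence $x$ is admissible, and $t=t^N$ by Remark~\ref{rem:least}. Notice that $\beta=\Lambda\prod_{i>k}(1+t_i)^{-1}$.

If $j>k$, the induction hypothesis gives $L(N\setminus j)=\beta(1+t_j)$.

If $j\le k$, the role of $\Lambda$ for $N\setminus j$ is played by $\Lambda_j=\Lambda+x_{k+1}-x_j$. Since $x_j\le x_k$ and $\Lambda\le x_k$,
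\[
\Lambda_j\ge\Lambda+x_{k+1}-x_k\ge\Lambda\,\frac{x_{k+1}}{x_k}.
\]
This gives $r_ix_{k+1}/\Lambda_j\le t_i$ for $i>k+1$, and also $\Lambda_jt_{k+1}\ge u_{k+1}$. By the induction hypothesis,
\[
L(N\setminus j)=\Lambda_j\prod_{i>k+1}\Bigl(1+\frac{r_ix_{k+1}}{\Lambda_j}\Bigr)^{-1}
\ge\beta\,\frac{\Lambda_j(1+t_{k+1})}{\Lambda}
\ge\beta\,\frac{\Lambda_j+u_{k+1}}{\Lambda}=\beta(1+t_j),
\]
because $\Lambda_j+u_{k+1}=\Lambda+u_j$. So the minimum in \eqref{eq:L} equals $\beta$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ksharp}]
The consequents of $\F_{n,k}$ are free, and $\delta=1-\Lambda$. So the case $\Lambda\le0$ follows from Theorem~\ref{thm:delta}(ii). Let $\Lambda>0$. Then $\mu'_{n,k}\ge\beta$ by Theorem~\ref{thm:k}, and we need assessments which give the upper estimates.

For $k=1$, give the weights $x_i$ and $u_i$ to $(\{i\},\emptyset)$ and $(\emptyset,\{i\})$. Then \eqref{eq:rec} gives $x_N=\prod_ix_i=\beta$. For $k=n$ the events $E_i,H_i$ are logically independent, and the lower bound $\beta=\Lambda$ in \eqref{eq:FH} is attained by \cite{GS21}.

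Now let $2\le k<n$ and $K=\{1,\dots,k\}$. Consider the following constituents of $\F_{n,k}$:
\[
\begin{array}{ll}
\omega_i=(K\setminus i,\{i\})\quad(i\le k),\qquad& \omega_{k+1}=(K\setminus k,\{k+1\}),\\[3pt]
\omega_i=(\{i-1\},\{i\})\quad(k+2\le i\le n),\qquad& \omega_{n+1}=(\{n\},\emptyset).
\end{array}
\]
Give them the weights $p_{n+1}=1$, $p_i=r_ip_{i+1}$ for $k<i\le n$, and
\[
p_i=u_i\bigl(m+p_{k+1}\mathbf 1[i<k]\bigr)\quad(i\le k),\qquad\text{where } m=p_{k+1}\,\frac{u(K\setminus k)}{\Lambda}>0 .
\]
All other constituents have weight $0$. We have $p_1+\dots+p_k=(1-\Lambda)m+\Lambda m=m$. So, for $i\le k$, $p(H_i)=m+p_{k+1}\mathbf 1[i<k]$ and $p(\no E_iH_i)=u_i\,p(H_i)$. An index $i>k$ is verified only by $\omega_{i+1}$ and refuted only by $\omega_i$. Hence the generated assessment has marginals $x$.

For $k\le i\le n$ put $\theta_i=(p_1+\dots+p_i)/p_{i+1}$. Then
\begin{equation}\label{eq:theta}
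1+\theta_k=\frac{x_k}{\Lambda},\qquad\theta_i=r_i(1+\theta_{i-1})\quad(i>k).
\end{equation}
Let $S=\{1,\dots,i\}$ with $i\ge k$. The constituents of positive weight in $H_S$ are $\omega_1,\dots,\omega_{i+1}$, and only the last one refutes no index of $S$. By \eqref{eq:rec},
\[
x_K=\frac{x_k}{1+\theta_k}=\Lambda,\qquad x_{\{1,\dots,i\}}=\frac{x_{\{1,\dots,i-1\}}}{1+\theta_i}\quad(i>k).
\]
Therefore $x_N=\Lambda\prod_{i>k}(1+\theta_i)^{-1}$. We compare this with $\beta=\Lambda\prod_{i>k}(1+t_i)^{-1}$, where $t$ is given by \eqref{eq:t}.

(i) By \eqref{eq:theta}, $\theta_{k+1}=t_{k+1}$, which settles the case $k=n-1$. Let $k=2$ and $x_1=\dots=x_{n-1}$. For $3\le i\le n-1$ we have $1+t_i=1+u_2/\Lambda=x_2/\Lambda$. So induction in \eqref{eq:theta} gives $\theta_i=t_i$ for all $i\ge3$, and $x_N=\beta$.

(ii) By \eqref{eq:theta}, $\theta_i\ge(r_{k+1}\cdots r_{i-1})\,t_i$ for $i>k$. Since $ku_k\le u(K)<1$ and $k\ge2$, we have $x_k>1/2$, and so $r_j<1$ for $j\ge k$. Hence $1+\theta_i\ge(r_{k+1}\cdots r_{i-1})(1+t_i)$. Multiplying over $i$ gives the upper estimate. If $x_n$ is bounded away from $1$, the numbers $r_i$ and $\Lambda+r_ix_k$, $i>k$, are bounded above and bounded away from $0$. So both estimates have order $\Lambda^{n-k+1}$.

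(iii) Apply the proof of Theorem~\ref{thm:second} to $\V^k$, for which $L(N)=\beta$. Each constituent used there involves at most $k$ indices, and so it is a constituent of $\F_{n,k}$. Hence the upper estimate obtained there holds for $\mu'_{n,k}$.
\end{proof}

\end{document}
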